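# The Minimax Signal Strength for Distributed Differentially Private Sign Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strong the nonzero entries of a sparse mean vector must be for their signs to be recovered when the whole dataset of each of $m$ machines is kept private. Each machine holds $n$ observations. Each coordinate has a bounded moment of order $\kappa\ge2$, and the dependence between coordinates is arbitrary and unknown. Our upper and lower bounds agree up to constant factors in the dimension, the sparsity, $m$, $n$ and both privacy parameters. For $\kappa=3$ this improves the theorem of Liu, Tu, Mao and Chen and answers their question on the optimal minimal signal. A polynomial-time voting rule is optimal whenever $1/\delta$ is polynomial in the dimension. For sparse linear regression, we remove their incoherence condition and their dependence on local regularization parameters.

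## 1 Introduction

When several institutions pool their data to select variables, the published selection should reveal little about any one institution's records. This requirement raises the signal strength needed for correct selection, and we ask by how much.

Suppose $N=mn$ i.i.d. observations are stored on $m$ machines, $n$ on each. A trusted server must output the sign vector of a parameter $\theta\in\mathbb R^p$ with at most $s$ nonzero entries. Let $H(\mathbb X,\mathbb X')$ be the number of machines on which two datasets differ.

**Definition 1** (Distributed group differential privacy). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DGDP if $\mathbb P\{\mathcal A(\mathbb X)\in U\}\le e^\epsilon\,\mathbb P\{\mathcal A(\mathbb X')\in U\}+\delta$ for every output set $U$ whenever $H(\mathbb X,\mathbb X')\le1$.

This notion is also called user-level privacy. Liu, Tu, Mao and Chen (2022), henceforth LTMC, proposed a private majority vote for the problem. For a mean vector with bounded third moments, their Theorem 3 gives sign consistency when the nonzero entries exceed a multiple of
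$$\sqrt{\frac{\log p}{N}}+\frac{\sqrt{s\log(1/\delta)}\,\log p}{m\sqrt n\,\epsilon}+\frac1n. \tag{1}$$
It assumes that $p$ is polynomial in $n$ and that $m\epsilon\gg\sqrt{s\log(1/\delta)}\log p$. They leave the minimax theory of the minimal signal open.

To state the answer, put $\ell(k)=k\log(ep/k)$ and $\ell_\delta=\log(e\epsilon/\delta)$, and define
$$L=\min\{\ell(s),\ell_\delta\},\qquad G=\max_{1\le k\le s}\frac{\min\{\ell(k),L\}}{\sqrt k}.$$
We prove that recovery is impossible at any signal strength if $m\epsilon<L/36$. If $m\epsilon\ge CL$ and $N\ge C\log p$, the minimax signal strength under bounded $\kappa$-th moments has order
$$r_\kappa=\sqrt{\frac{\log p}{N}}+\frac{G}{m\sqrt n\,\epsilon}+\Big(\frac{L}{N\epsilon}\Big)^{1-1/\kappa}. \tag{2}$$
Our contributions are as follows.

- The rate (2) is both sufficient and necessary, with no logarithmic gap, for pure and approximate privacy. Its second term is smaller than that of (1) by a factor of order at least $\sqrt{s\log p}$. It has no floor $1/n$, and it holds for every $n\ge1$.
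- The first two terms are already necessary for independent Gaussian coordinates, and they suffice for every symmetric law with bounded variances. Unknown dependence therefore costs only a constant factor. The third term is the price of asymmetry.
- For regression, we obtain the first two terms of (2), up to a factor $\sqrt{\log(em\epsilon)}$ in the second, once $n\ge s+\log(em\epsilon)$.

### 1.1 Related Works

The closest later work is Gu and Cai (2026), who study support recovery in regression when a single record is protected. They prove a $\delta$-dependent lower bound by exchanging varying numbers of coordinates. They attain it up to constants, in exponential time, under independent Gaussian design and noise, known sparsity and a bounded parameter. The idea of maximizing over $k$ in $G$, and the three regimes it produces, appear there first. So does the release rule in our Lemma 2, which builds on Thakurta and Smith (2013) and is related to Desfontaines et al. (2022). What is new here is the exact rate for whole machines, heavy tails and arbitrary dependence. Prastakos et al. (2025) study record-level subset selection under pure privacy, and Butucea et al. (2020) study support recovery under local privacy.

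Agarwal et al. (2024) find the user-level rate for dense mean estimation in $\ell_2$, up to logarithms, assuming bounded moments in every direction. Their rate also has a Gaussian privacy term and a heavy-tailed one. Our packing argument and rare-outlier construction follow Barber and Duchi (2014).

Several of our tools are adapted from elsewhere. Selecting a whole set in one exponential mechanism is used by Gillenwater et al. (2022). Scoring a candidate by its distance to datasets that support it is the method of Hopkins et al. (2023) and Asi et al. (2023). For truncated forms of the exponential mechanism see also Brown et al. (2021) and arXiv:2612.50950. Our smooth votes follow Catoni (2012) and Minsker and Strawn (2017), and our signed weights are a form of Richardson extrapolation. The random-sign step in our counting argument is the classical proof of the margin bound on VC dimension (see Bartlett and Shawe-Taylor, 1999).

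### 1.2 Paper Organization and Notations

Section 2 gives two model-free selection procedures. Section 3 treats the mean vector, Section 4 treats regression, and Section 5 concludes. The Appendix contains the proofs.

Throughout, $p\ge2$, $1\le s\le p$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon$. We set $\ell(0)=0$, and $\ell_\delta=\infty$ when $\delta=0$. Let $\mathcal S$ be the set of *patterns*, meaning vectors in $\{-1,0,1\}^p$ with at most $s$ nonzero entries. Let $\mathcal V_k$ be the set of vectors in $\{-1,0,1\}^p$ with exactly $k$ nonzero entries. Define
$$\Theta(s,a)=\{\theta:\ |\theta|_0\le s,\ |\theta_l|\ge a\text{ whenever }\theta_l\ne0\}.$$
A function has *sensitivity one* if it is 1-Lipschitz for $H$. The symbol $\perp$ denotes a default output, which counts as an error.

We fix $\gamma\ge1$ and put $A=4(\gamma+4)$. Constants $c,C$ depend only on $\gamma$ and the fixed constants of the model. On $[1,p]$ the function $\ell(k)$ increases, $\ell(k)/k$ decreases, and $\ell(k)\ge\max\{k,\log(ep)\}$. We will use the elementary bounds
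$$\sum_{i\le k}\binom pi\le e^{\ell(k)},\qquad\sum_{i\le k}2^i\binom pi\le e^{2\ell(k)},\qquad\sum_{k=1}^pe^{-(\gamma+2)\ell(k)}\le\frac{p^{-\gamma}}{25}. \tag{3}$$

## 2 General Procedures for Privacy Preserving Sign Recovery

### 2.1 Privacy Preliminaries

Let $u(\sigma)=u(\sigma;\mathbb X)$ be finitely many scores, each of sensitivity one.

**Lemma 1** (McSherry and Talwar, 2007). Sampling $\sigma$ with probability proportional to $e^{\epsilon u(\sigma)/2}$ is $(\epsilon,0)$-DGDP.

**Lemma 2** (Saturated release; cf. Gu and Cai, 2026). Let $\delta>0$, and suppose that at most one score is positive on each dataset. There is an $(\epsilon,\delta)$-DGDP rule that returns $\sigma$ with probability one whenever $u(\sigma)\ge3\ell_\delta/\epsilon$. It uses only the largest score and its maximizer.

We include a proof of this version of Lemma 2 in the Appendix.

### 2.2 Private Sign Selection According to Joint Scores

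The first procedure selects all signs at once.

**Algorithm 1 (JointVote).** The input is a family of scores $u_l(\alpha)$, for $l\in[p]$ and $\alpha\in\{-1,0,1\}$. They must have sensitivity one and satisfy $u_l(\alpha)+u_l(\alpha')\le0$ for $\alpha\ne\alpha'$. Put $u(\sigma)=\min_lu_l(\sigma_l)$.

1. If $L=\ell(s)$, apply Lemma 1 over $\mathcal S$.
2. Otherwise, apply Lemma 2 over $\{-1,0,1\}^p$.

JointVote needs every wrong pattern to be far from the data. The second procedure allows wrong patterns to be close, provided that they are few.

Given sets of datasets $\mathcal B_\sigma$, $\sigma\in\mathcal S$, let $d_\sigma(\mathbb X)=H(\mathbb X,\mathcal B_\sigma)$ and $F_t(\mathbb X)=\{\sigma:d_\sigma(\mathbb X)\le t\}$. Put
$$t_k=A\min\{\ell(k),L\}/\epsilon\quad(1\le k\le p),\qquad T=AL/\epsilon.$$
Call $\mathbb X$ *regular* if
$$|F_t(\mathbb X)|\le e^{2\ell(k-1)}\quad\text{whenever }1\le k\le s\text{ and }t<3t_k. \tag{4}$$
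Let $d'_\sigma$ be the distance to the regular members of $\mathcal B_\sigma$. The distance to an empty set is infinite.

**Algorithm 2 (ListSelect).**

1. If $L=\ell(s)$, apply Lemma 1 with $u(\sigma)=-\min\{d_\sigma,T\}$.
2. If $L<\ell(1)$, apply Lemma 2 with $u(\sigma)=(T-d'_\sigma)_+$.
3. Otherwise, sample in proportion to the weights $w_\sigma=(e^{-\epsilon d'_\sigma/2}-e^{-\epsilon T/2})_+$ and $w_\perp=e^{-\epsilon T/4}$.

All sets $\mathcal B_\sigma$ used below are semialgebraic, so these functions are measurable.

### 2.3 Theories of the Two Procedures

**Theorem 1** (JointVote). Algorithm 1 is $(\epsilon,\delta)$-DGDP and uses polynomially many arithmetic operations. If $\sigma\in\mathcal S$ satisfies $u_l(\sigma_l)\ge(\gamma+4)L/\epsilon$ for all $l$, the output is $\sigma$ with probability at least $1-p^{-\gamma}/2$.

The vote utilities of LTMC, divided by two, are admissible inputs. Theorem 1 thus lowers the margin required in their Theorem 2 from order $\sqrt{s\log(1/\delta)}\log p/\epsilon$ to order $L/\epsilon$.

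**Theorem 2** (ListSelect). Algorithm 2 is $(\epsilon,\delta)$-DGDP for any choice of the sets $\mathcal B_\sigma$. If $\mathbb X$ is a regular member of $\mathcal B_\sigma$, the output is $\sigma$ with probability at least $1-p^{-\gamma}/2$.

## 3 Private Sign Selection of Mean Vector

For real $\kappa\ge2$, let $\mathcal P_\kappa(s,a)$ be the class of laws with mean $\theta\in\Theta(s,a)$ and $\max_l\mathbb E|X_l-\theta_l|^\kappa\le1$. Up to scale, $\kappa=3$ gives the class of LTMC. Let $\mathcal P_{\rm sym}(s,a)$ consist of the laws in $\mathcal P_2(s,a)$ under which $X-\theta$ and $\theta-X$ have the same distribution. It includes Gaussians with any covariance matrix whose diagonal entries are at most one.

### 3.1 Smooth Votes for the Mean Vector

**Balanced means.** Let $(c_1,\dots,c_g)$ be the tensor product of the vectors $(1,1,-2^{1/r})$ over odd integers $3\le r<\kappa$, rescaled to sum to one. Power sums multiply under tensor products, so $\sum_ic_i^r=0$ for each such $r$.

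Given a block of $n_0$ observations, form $\lfloor n_0/g\rfloor$ disjoint groups of size $g$. Compute $\sum_ic_iX_i$ in each group and average the results. We call this the *balanced mean* of the block. If $n_0<g$, use the first observation instead. For $\kappa\le3$ we have $g=1$, and the balanced mean is the sample mean.

**Votes.** Put
$$q=\lceil\kappa/2\rceil,\qquad\psi(y)=\frac{y}{(1+y^{2q})^{1/(2q)}},\qquad B=\frac{16}{\psi'(2)},\qquad\eta_0=\frac1{2B^2}.$$
Take $M$ blocks with balanced means $\xi_1,\dots,\xi_M$, and parameters $(k,t,x)$ with $0<2x\le t\le\eta_0M$. For $v\in\mathcal V_k$ and $y\in\mathbb R$, define the vote total
$$V(v,y)=\sum_{j=1}^M\phi\Big(\frac{v^{\rm T}\xi_j-y}{h}\Big),\qquad\phi=\psi-\frac xt\psi^2,\qquad h=\frac{akM}{2Bt}. \tag{5}$$
The function $\phi$ is increasing, and its range has length 2. Hence $V$ decreases in $y$, and one block changes it by at most 2. The quadratic correction lets one threshold serve all directions $v$, whatever their variances.

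**Algorithm 3 (SoftVote).**

1. Set $k=1$, $x=(\gamma+4)\log(ep)$, $b=\lceil2x/(\eta_0m)\rceil$ and $t=\max\{(\gamma+4)bL/\epsilon,\,2x\}$.
2. Split each machine into $b$ blocks of size $\lfloor n/b\rfloor$, so that $M=mb$. With $e_l$ the $l$-th coordinate vector, compute $Z_l^\pm=\{V(\pm e_l,0)-5t\}/(2b)$.
3. Run JointVote with $u_l(\pm1)=\min\{Z_l^\pm,-Z_l^\mp\}$ and $u_l(0)=\min\{-Z_l^+,-Z_l^-\}$.

To reach the optimal rate in all regimes, the machines also vote on signed sums of coordinates.

**Algorithm 4 (DirectionalVote).**

1. If $L<\ell(1)$, return the output of Algorithm 3.
2. Otherwise, let $K=\min\{k:\ell(k)\ge L\}$ and use one block per machine. For $k\le K$, let $V_k$ be (5) with parameters $(k,t_k,(\gamma+4)\ell(k))$.
3. Let $\mathcal B_\sigma$ be the set of datasets for which some $\mu\in\Theta(s,a)$ with $\operatorname{sgn}(\mu)=\sigma$ satisfies $V_k(v,v^{\rm T}\mu)\le2t_k$ for all $k\le K$ and $v\in\mathcal V_k$. Run ListSelect.

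### 3.2 Theory of Mean Vector Sign Selection

Let $r_{\rm sym}$ be the sum of the first two terms of (2).

**Theorem 3** (Sign consistency). There is $C=C(\kappa,\gamma)$ such that the following holds if $m\epsilon\ge CL$ and $N\ge C\log p$. Algorithms 3 and 4 are $(\epsilon,\delta)$-DGDP, and:

(a) If $a\ge Cr_\kappa$, Algorithm 4 returns $\operatorname{sgn}(\theta)$ with probability at least $1-p^{-\gamma}$, uniformly over $\mathcal P_\kappa(s,a)$.

(b) The polynomial-time Algorithm 3 has the same guarantee with $G$ replaced by $L$.

Over $\mathcal P_{\rm sym}(s,a)$, both statements hold without the third term of (2), using the algorithms for $\kappa=2$.

**Theorem 4** (Lower bound). Suppose an $(\epsilon,\delta)$-DGDP algorithm returns $\operatorname{sgn}(\theta)$ with probability at least $7/8$ throughout $\mathcal P_\kappa(s,a)$. Then $m\epsilon\ge L/36$ and $a\ge c\,r_\kappa$, where $c=c(\kappa)>0$. The same holds for $\mathcal P_{\rm sym}(s,a)$ with $r_{\rm sym}$.

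Together these theorems identify the minimax signal strength. The factor $G$ has three regimes (Lemma 6):

| Range of $\delta$ | Order of $G$ |
|---|---|
| $\ell_\delta\le\log(ep)$ | $\ell_\delta$ |
| $\log(ep)\le\ell_\delta\le\ell(s)$ | $\sqrt{\ell_\delta\log(ep/\ell_\delta)}$ |
| $\ell_\delta\ge\ell(s)$, including $\delta=0$ | $\sqrt s\log(ep/s)$ |

To compare with LTMC, let $\delta\le1/2$. Then
$$G\lesssim\sqrt{\log(1/\delta)\log p},\qquad L\lesssim\sqrt{s\log(1/\delta)\log p},\qquad\Big(\frac L{N\epsilon}\Big)^{2/3}\le\frac L{m\sqrt n\,\epsilon}+\frac1n.$$
So $r_3$ never exceeds a constant times (1), and fewer machines are required.

For example, take $\delta=\epsilon/p$. The non-private order $\sqrt{\log p/N}$ is then attainable exactly when $m\epsilon^2\gtrsim\log p$ and $N\epsilon^4\gtrsim\log p$, whatever the sparsity. For (1) to have that order one needs $m\epsilon^2\gtrsim s\log^2p$ and $m\lesssim n\log p$.

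**Remark 1.** Algorithm 3 is optimal if $L\lesssim\log p$, because then $G\asymp L$. It is also optimal over $\mathcal P_\kappa$ if $n^{\kappa-2}\le(m\epsilon/L)^2$, because the third term of (2) then dominates $L/(m\sqrt n\epsilon)$. The latter condition covers $\kappa=2$, and it covers ordinary differential privacy ($n=1$).

**Remark 2.** The input $a$ may be set equal to the bound in Theorem 3, and any upper bound on the sparsity may serve as $s$. Unequal local sizes $n_j\asymp n$ change only the constants, since a machine can discard observations.

## 4 Private Sign Selection of Linear Regression

Let $Y=X^{\rm T}\theta+z$, where $z$ has mean zero and is independent of $X$. Fix $\rho\in(0,1]$ and $K_0\ge2$. The class $\mathcal P_{\rm reg}(s,a)$ requires $\theta\in\Theta(s,a)$ and $\Sigma=\mathbb EXX^{\rm T}\succeq\rho I$. It also requires $z$, and $v^{\rm T}X$ for every unit vector $v$, to have sub-Gaussian norm at most $K_0$.

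### 4.1 ListSelect for the Regression Parameter

Let $\hat\theta^{U,R}$ be the least squares estimator on the variables $U$ after the machines in $R$ are deleted. For distinct patterns $\sigma,\sigma'$, write
$$U=\operatorname{supp}(\sigma)\cup\operatorname{supp}(\sigma'),\qquad v=\operatorname{sgn}(\sigma-\sigma'),\qquad k=|v|_0.$$

**Algorithm 5.** Run ListSelect with the following sets. A dataset belongs to $\mathcal B_\sigma$ if there is $\mu\in\Theta(s,a)$ with $\operatorname{sgn}(\mu)=\sigma$ such that, for all $\sigma'\ne\sigma$ and $|R|\le3t_k$, the estimator $\hat\theta^{U,R}$ is unique and
$$|v^{\rm T}(\hat\theta^{U,R}-\mu)|<ak/2. \tag{6}$$

### 4.2 Theory of Regression Parameter Sign Recovery

**Theorem 5.** Algorithm 5 is $(\epsilon,\delta)$-DGDP. Put $\Lambda=\log(em\epsilon)$. If $m\epsilon\ge CL$, $N\ge C\ell(s)$ and
$$a\ge C\Big(\sqrt{\frac{\log p}N}+\frac{G\sqrt{\Lambda(n+s+\Lambda)}}{N\epsilon}\Big),$$
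it returns $\operatorname{sgn}(\theta)$ with probability at least $1-p^{-\gamma}$, uniformly over $\mathcal P_{\rm reg}(s,a)$. Conversely, any $(\epsilon,\delta)$-DGDP algorithm that succeeds with probability $7/8$ throughout this class needs $m\epsilon\ge L/36$ and $a\ge c\,r_{\rm sym}$.

For $n\ge s+\Lambda$, the two bounds differ only by a factor $\sqrt\Lambda$ in the privacy term.

Theorem 4 of LTMC assumes diagonal dominance in the rows of $\Sigma^{-1}$ off the support, and $s=o(\sqrt{n/\log p})$. It also adds to (1) the largest local Lasso penalty, which they bound in general only by order $\sqrt{\log p/n}$. Theorem 5 needs none of these. It is aimed at large $n$, and at $n=1$ it does not recover the sharp Gaussian result of Gu and Cai.

## 5 Conclusion

For the mean vector, the minimal signal under DGDP has order (2), and the number of machines needed has order $L/\epsilon$. Three questions remain.

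- **Computation.** We know no polynomial-time implementation of Algorithms 4 and 5. Outside the ranges in Remark 1, it is open whether (2) can be attained efficiently.
- **Communication.** Our machines send real numbers, whereas those of LTMC send signs. The best rate for ternary messages is not determined here.
- **Regression.** We have not removed the factor $\sqrt\Lambda$ in Theorem 5.

## 6 Appendix

### 6.1 Proof of Results in Section 2

**Proof of Lemma 2.** Let $c=\delta/(e^\epsilon-1)$ and $R=\epsilon^{-1}\log(1+1/(2c))$. Since $e^\epsilon-1\le2\epsilon$ and $\delta\le\epsilon$, we have $R\le\ell_\delta/\epsilon$. Define $\pi(y)=c(e^{\epsilon y}-1)_+$ for $y\le R$, and $\pi(y)=1-\pi(2R-y)$ for $y\ge R$.

The function $\pi$ is continuous, equals one on $[2R,\infty)$, and satisfies $0\le\pi'\le\epsilon(\min\{\pi,1-\pi\}+c)$ except at finitely many points. Thus $\log(\pi+c)$ and $\log(1-\pi+c)$ are $\epsilon$-Lipschitz. For $|y-y'|\le1$ this gives $\pi(y)\le e^\epsilon\pi(y')+\delta$, and likewise for $1-\pi$.

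Let $u^*=\max_\sigma u(\sigma)$, which has sensitivity one. Output the maximizer with probability $\pi(u^*-1)$, and $\perp$ otherwise.

Consider two neighbouring datasets. If $u^*\le1$ on both, both outputs are $\perp$. Otherwise one score is positive on both, so the maximizers agree, and privacy follows from the inequalities for $\pi$. Finally, $2R+1\le3\ell_\delta/\epsilon$. ∎

**Proof of Theorem 1.** Each $u(\sigma)$ has sensitivity one. Distinct sign vectors differ in some coordinate, so $u(\sigma)+u(\sigma')\le0$. Privacy follows from Lemmas 1 and 2.

In case 2, $L=\ell_\delta$ and Lemma 2 returns $\sigma$ surely. In case 1, (3) bounds the error probability by
$$|\mathcal S|e^{-\epsilon u(\sigma)}\le e^{-(\gamma+2)\ell(s)}\le p^{-\gamma}/2.$$

In case 2 the maximizer is found coordinatewise. In case 1, let $y_i$ range over the at most $3p$ input scores. Then $e^{\epsilon u(\sigma)/2}$ is a nonnegative combination of the indicators of $\{u(\sigma)\ge y_i\}$. Each of these sets restricts every coordinate separately. Its intersection with $\mathcal S$ can be counted and sampled uniformly by dynamic programming over the coordinate and the number of nonzero entries. ∎

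**Proof of Theorem 2.** First we show that every regular dataset satisfies
$$|F_t|\le e^{\epsilon t/A}\qquad(0\le t<3T). \tag{7}$$
Take the least $k$ with $t<3t_k$. It is at most $s$, because $t_s=T$. If $k=1$, then $|F_t|\le1$. Otherwise $t\ge3t_{k-1}=3A\ell(k-1)/\epsilon$, and (4) gives (7).

*Case 2.* Here $L=\ell_\delta$ and $t_1=T$. If two scores were positive, some regular dataset would have $|F_{2T}|\ge2$, contrary to (4). So Lemma 2 applies. A regular member of $\mathcal B_\sigma$ has $u(\sigma)=T\ge3\ell_\delta/\epsilon$, and $\sigma$ is returned surely.

*Privacy in cases 1 and 3.* Case 1 is Lemma 1. In case 3, $L=\ell_\delta$. Fix any dataset. If some $d'_\sigma<T$, there is a regular $\mathbb X_0$ within distance $T$, and every pattern with $d'_\sigma<T$ lies in $F_{2T}(\mathbb X_0)$. By (7), at most $e^{2L}$ patterns have positive weight.

For neighbours $\mathbb X,\mathbb X'$,
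$$w_\sigma(\mathbb X)\le e^{\epsilon/2}w_\sigma(\mathbb X')+(e^{\epsilon/2}-1)e^{-\epsilon T/2}\,\mathbb I\{w_\sigma(\mathbb X)>0\}.$$
Hence every output set $U$ satisfies $w(U;\mathbb X)\le e^{\epsilon/2}w(U;\mathbb X')+\zeta$, where $\zeta=(e^{\epsilon/2}-1)e^{2L-\epsilon T/2}$. Let $Z,Z'$ be the total weights on $\mathbb X,\mathbb X'$. By symmetry $Z'\le e^{\epsilon/2}Z+\zeta$, and also $Z\ge w_\perp$. Writing $P,P'$ for the two output laws,
$$P(U)\le e^{\epsilon/2}P'(U)\frac{Z'}Z+\frac\zeta Z\le e^\epsilon P'(U)+(e^\epsilon-1)e^{-(A/4-2)L}.$$
The last term is at most $2\epsilon e^{-L}\le\delta$.

*Accuracy in cases 1 and 3.* Here $L\ge\log(ep)$ and $t_1=A\log(ep)/\epsilon$. List the patterns at distance $d<T$ in increasing order of $d$, starting with $\sigma$. For $i\ge2$, the $i$-th has $d\ge3t_1$ by (4), and $i\le e^{\epsilon d/A}$ by (7). Since $d'\ge d$, its weight is at most
$$e^{-\epsilon d/2}\le(ep)^{-3A/4}\,i^{-A/4}.$$
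These weights sum to at most $(ep)^{-A/4}$. The remaining wrong weight is at most $e^{2L-AL/2}$ in case 1 and equals $e^{-AL/4}$ in case 3. Both are at most $(ep)^{-A/4}$. The weight of $\sigma$ is at least $1/2$, so the error probability is at most $4(ep)^{-\gamma-4}\le p^{-\gamma}/2$. ∎

### 6.2 Proof of Results in Section 3

**Lemma 3** (Bias of a vote). There is $C_1=C_1(\kappa)\ge1$ with the following property. Let $\xi$ be the balanced mean of $n_0$ observations from a law in $\mathcal P_\kappa(s,a)$. Let $v\in\mathcal V_k$, $h>0$ and $W=v^{\rm T}(\xi-\theta)/h$. Then $\mathbb EW=0$,
$$\mathbb EW^2\le\frac{C_1\operatorname{Var}(v^{\rm T}X)}{n_0h^2},\qquad|\mathbb E\psi(W)|\le C_1n_0\Big(\frac k{n_0h}\Big)^\kappa.$$
For a symmetric law, $\mathbb E\psi(W)=0$.

*Proof.* The claims on the mean and variance follow from the definition of $\xi$. The last claim holds because $\psi$ is odd. For the bias, Minkowski's inequality gives $\mathbb E|v^{\rm T}(X-\theta)|^\kappa\le k^\kappa$.

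Suppose $n_0<g$. We have $|\psi(y)-y|\le|y|\min\{1,y^{2q}\}\le|y|^\kappa$. Therefore $|\mathbb E\psi(W)|\le(k/h)^\kappa$, which suffices because $n_0$ is bounded.

Suppose $n_0\ge g$, and let $n_1=\lfloor n_0/g\rfloor\ge n_0/(2g)$. Then $W=\sum_{i\le n_1}Y_i$, where the $Y_i$ are i.i.d., centred, and satisfy $\mathbb E|Y_i|^\kappa\le(|c|_1k/(n_1h))^\kappa$. The $r$-th cumulant of $Y_i$ is proportional to $\sum_jc_j^r$. So all odd cumulants of order below $\kappa$ vanish. The odd moments of order below $\kappa$ vanish too, since every partition of a set of odd size has a block of odd size. Thus, for independent random signs $\tau_i$, the variables $Y_i$ and $\tau_iY_i$ have equal moments up to order $d=\lceil\kappa\rceil-1$.

All derivatives of $\psi$ are bounded. Its Taylor remainder of degree $d$ at an increment $y$ is therefore at most $C\min\{|y|^d,|y|^{d+1}\}\le C|y|^\kappa$. Replace the $Y_i$ by $\tau_iY_i$ one at a time, expanding about the sum of the other terms. Each replacement changes the expectation of $\psi$ by at most $2C\,\mathbb E|Y_i|^\kappa$. The final sum is symmetric, so the final expectation is zero. Adding the $n_1$ errors proves the bound. ∎

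**Lemma 4** (Concentration of the vote total). In (5), let the blocks have size $n_0$, and put $\eta=t/M$. Suppose
$$a\ge4BC_1\max\Big\{\sqrt{\frac x{kMn_0}},\ \frac\eta{\sqrt{kn_0}},\ \Big(\frac\eta{n_0}\Big)^{1-1/\kappa}\Big\}, \tag{8}$$
where the third term may be omitted for symmetric laws. Then for $v\in\mathcal V_k$:

(i) $\mathbb P\{V(v,v^{\rm T}\theta)>2t\}\le e^{-x}$.

(ii) If $\operatorname{Var}(v^{\rm T}X)\le k$, then $\mathbb P\{V(v,v^{\rm T}\theta-ak/2)<8t\}\le e^{-x}$.

*Proof.* Put $\lambda=x/t\le1/2$, and note that $h=ak/(2B\eta)$. Lemma 3 and the third term of (8) give
$$|\mathbb E\psi(W)|\le C_1n_0\Big(\frac{2B\eta}{n_0a}\Big)^\kappa\le C_1(2C_1)^{-\kappa}\eta\le\eta.$$
For symmetric laws the left side is zero.

For (i), use $e^{y-y^2}\le1+y$ for $y\ge-1/2$. It yields $\mathbb Ee^{\lambda\phi(W)}\le1+\lambda\eta$. By Markov's inequality the probability is at most $e^{\lambda t-2\lambda t}=e^{-x}$.

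For (ii), Lemma 3 gives $\mathbb EW^2\le4C_1B^2\eta^2/(kn_0a^2)$. The second term of (8) then implies $\mathbb EW^2\le1/4$, and the first implies $4\lambda\mathbb EW^2\le\eta$.

Let $\Delta=ak/(2h)=B\eta\le1$ and $U=\psi(W+\Delta)$. The derivative $\psi'(y)=(1+y^{2q})^{-1-1/(2q)}$ is positive and decreases in $|y|$, and $\mathbb P(|W|\le1)\ge3/4$. Hence
$$\mathbb EU\ge-\eta+\tfrac34\psi'(2)\Delta=11\eta.$$
Since $|\psi(y)|\le|y|$ and $\eta\le\eta_0$,
$$4\lambda\mathbb EU^2\le4\lambda\mathbb EW^2+2B^2\eta^2\le2\eta.$$
Now use $|\phi(W+\Delta)|\le\frac32|U|$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$. This gives
$$\mathbb Ee^{-\lambda\phi(W+\Delta)}\le1-\lambda(\mathbb EU-4\lambda\mathbb EU^2)\le e^{-9\lambda\eta}.$$
By Markov's inequality the probability is at most $e^{8\lambda t-9\lambda t}=e^{-x}$. ∎

**Proof of Theorem 3(b).** For large $C$, the assumptions give $b\le n$ and $2x\le t\le\eta_0M$. A machine holds $b$ blocks, so the scores have sensitivity one. Any two of the three scores for a coordinate contain opposite terms in their minima, so their sum is nonpositive. Privacy and running time follow from Theorem 1.

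We check (8) with $k=1$ and $n_0=\lfloor n/b\rfloor$. Since $Mn_0\ge N/2$, the first term is $O(\sqrt{\log p/N})$. There are two cases for the other terms.

- If $b\ge2$, then $M\le4x/\eta_0$. Both terms are at most $n_0^{-1/2}\le\sqrt{2M/N}=O(\sqrt{\log p/N})$.
- If $b=1$, then $2x\le m$, and $\eta$ equals $(\gamma+4)L/(m\epsilon)$ or $2x/m$. The first value gives the privacy terms in the statement. With the second, both terms are at most $\sqrt{2x/N}$.

Every $v=\pm e_l$ has $\operatorname{Var}(v^{\rm T}X)\le1$, and either $v^{\rm T}\theta\le0$ or $v^{\rm T}\theta\ge a$. By Lemma 4 and monotonicity, $V(v,0)\le2t$ in the first case and $V(v,0)\ge8t$ in the second. This holds for all $2p$ directions outside an event of probability at most $2pe^{-x}\le p^{-\gamma}/2$. Then $u_l(\operatorname{sgn}\theta_l)\ge3t/(2b)\ge(\gamma+4)L/\epsilon$ for all $l$, and Theorem 1 applies. ∎

**Proof of Theorem 3(a).** If $L<\ell(1)$, then $G=L$ and part (b) applies. Assume $L\ge\ell(1)$. Privacy follows from Theorem 2.

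*Step 1: a good event.* We have $K\le s$ and $\ell(K)\le2L$. Indeed, $\ell(1)=L$ if $K=1$, and $\ell(K)\le2\ell(K-1)<2L$ otherwise. So for $k\le K$, the value $x_k=(\gamma+4)\ell(k)$ satisfies $2x_k\le t_k\le T\le\eta_0m$. Moreover,
$$\frac{x_k}{kN}\le\frac{(\gamma+4)\log(ep)}N,\qquad\frac{t_k}{m\sqrt{kn}}\le\frac{AG}{m\sqrt n\,\epsilon},\qquad\frac{t_k}{mn}\le\frac{AL}{N\epsilon}.$$
Hence (8) holds for every $k\le K$.

Call $v\in\mathcal V_k$ *quiet* if $\operatorname{Var}(v^{\rm T}X)\le k$. By Lemma 4 and (3), with probability at least $1-p^{-\gamma}/2$ the following hold for all $k\le K$:
$$V_k(v,v^{\rm T}\theta)\le2t_k\ \text{ for all }v\in\mathcal V_k,\qquad V_k(v,v^{\rm T}\theta-ak/2)\ge8t_k\ \text{ for all quiet }v\in\mathcal V_k.$$
On this event $\mathbb X\in\mathcal B_{\operatorname{sgn}(\theta)}$. By Theorem 2, it remains to show that $\mathbb X$ is regular. Since $t_k=t_K$ for $k\ge K$, it suffices to verify (4) for $k\le K$. Fix such a $k$ and $t<3t_k$.

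*Step 2: nearby patterns agree in quiet directions.* Let $\sigma\in F_t(\mathbb X)$. Some member of $\mathcal B_\sigma$ lies within distance $t$ of $\mathbb X$. Let $\mu^\sigma$ be its vector $\mu$. On $\mathbb X$ we then have $V_k(v,v^{\rm T}\mu^\sigma)\le2t_k+2t<8t_k$ for every $v\in\mathcal V_k$. Monotonicity, applied to $v$ and $-v$, gives
$$|v^{\rm T}(\mu^\sigma-\theta)|<ak/2\quad\text{for every quiet }v\in\mathcal V_k. \tag{9}$$

*Step 3: counting.* Every set $J$ of $k$ coordinates supports a quiet vector. Indeed, the average of $\operatorname{Var}(v^{\rm T}X)$ over all sign choices on $J$ is $\sum_{l\in J}\operatorname{Var}(X_l)\le k$.

Suppose the sets $\{l:\sigma_l=1\}$, $\sigma\in F_t$, shatter $J$. Let $v$ be quiet with support $J$. Choose $\sigma,\sigma'\in F_t$ such that, for $l\in J$, we have $\sigma_l=1$ exactly when $v_l=1$, and $\sigma'_l=1$ exactly when $v_l=-1$. A coordinate of a vector in $\Theta(s,a)$ is either at least $a$ or at most zero. So $v_l(\mu^\sigma_l-\mu^{\sigma'}_l)\ge a$ for each $l\in J$. Summing gives $v^{\rm T}(\mu^\sigma-\mu^{\sigma'})\ge ak$, which contradicts (9).

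By the Sauer–Shelah lemma (Sauer, 1972), a family of subsets of $[p]$ that shatters no $k$-set has at most $\sum_{i<k}\binom pi\le e^{\ell(k-1)}$ members. The same argument applies to the sets $\{l:\sigma_l=-1\}$. A pattern is determined by its two sets, so $|F_t|\le e^{2\ell(k-1)}$. ∎

**Lemma 5** (Packing). Let $k\le s$. Suppose an $(\epsilon,\delta)$-DGDP algorithm returns $\sigma$ with probability at least $7/8$ under a law $P_\sigma$, for each $\sigma\in\mathcal V_k\cup\{0\}$. If $\mathrm{TV}(P_\sigma^{\otimes n},P_0^{\otimes n})\le\omega$ for all $\sigma$, then $m\epsilon\omega\ge\min\{\ell(k),L\}/36$.

*Proof.* Couple the datasets under $P_\sigma$ and $P_0$ machine by machine, so that $\mathbb EH\le m\omega$. Then $H\le8m\omega$ with probability at least $7/8$. Iterating Definition 1 over $j$ changes gives the factor $e^{j\epsilon}$ and an additive term at most $(e^{j\epsilon}-1)\delta/\epsilon$. With $y=e^{8m\omega\epsilon}-1$, it follows that
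$$\tfrac78\le\tfrac18+(1+y)\,\mathbb P_0(\mathcal A=\sigma)+y\delta/\epsilon.$$
The probabilities $\mathbb P_0(\mathcal A=\sigma)$, $\sigma\in\mathcal V_k$, sum to at most $1/8$. Put $u=\min\{|\mathcal V_k|,\epsilon/\delta\}\ge1$. Averaging over $\sigma$ gives $3/4\le1/8+9y/(8u)$, so $y\ge u/2$. Since $(1+u/2)^3\ge eu$, we get $8m\omega\epsilon\ge\frac13\log(eu)$. Finally, $\log|\mathcal V_k|\ge k\log(2p/k)\ge\frac23\ell(k)$. ∎

**Proof of Theorem 4.** Let $P_\sigma=\mathcal N(a\sigma,\varsigma^2I)$, with $\varsigma=\varsigma(\kappa)\le1$ chosen so that the $\kappa$-th absolute central moments equal one. These laws belong to both classes. Lemma 5 with $k=s$ and $\omega=1$ gives $m\epsilon\ge L/36$.

For $\sigma\in\mathcal V_k$ we have $\mathrm{KL}(P_\sigma\|P_0)=a^2k/(2\varsigma^2)$. Fano's inequality over the $2p$ patterns in $\mathcal V_1$ gives
$$\frac18\ge1-\frac{Na^2/(2\varsigma^2)+\log2}{\log(2p)},$$
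so $a\gtrsim\sqrt{\log p/N}$. By Pinsker's inequality, Lemma 5 applies with $\omega=a\sqrt{nk}/(2\varsigma)$. Maximizing over $k\le s$ yields $a\gtrsim G/(m\sqrt n\epsilon)$.

For the third term, let $\beta=L/(37N\epsilon)<1$. Under $P_\sigma$, let $X=a\sigma/\beta$ with probability $\beta$, and $X=0$ otherwise. The mean is $a\sigma$. A nonzero coordinate has $\kappa$-th absolute central moment
$$a^\kappa\beta^{1-\kappa}(1-\beta)\{(1-\beta)^{\kappa-1}+\beta^{\kappa-1}\}\le a^\kappa\beta^{1-\kappa}.$$
If $a\le\beta^{1-1/\kappa}$, these laws lie in $\mathcal P_\kappa(s,a)$. Lemma 5 with $k=s$ and $\omega=n\beta$ would then give $L/37\ge L/36$. Hence $a>\beta^{1-1/\kappa}$. ∎

**Lemma 6** (Order of $G$). If $L\le\ell(1)$, then $G=L$. If $L=\ell(y)$ for a real $y\in[1,s]$, then $G\asymp L/\sqrt y\asymp\sqrt{L\log(ep/L)}$.

*Proof.* The first claim is immediate. For the second, put $u=\log(ep/y)\ge1$, so that $L=yu$. The choice $k=\lceil y\rceil$ gives $G\ge L/\sqrt{2y}$. Terms with $k\ge y$ are at most $L/\sqrt y$. For $k\le y$,
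$$\ell(k)/\sqrt k=\sqrt k\,\{u+\log(y/k)\}\le\sqrt y\,(u+1)\le2L/\sqrt y.$$
Finally, $L/\sqrt y=\sqrt{Lu}$ and $\log(ep/L)=u-\log u\in[u/2,u]$. ∎

### 6.3 Proof of Results in Section 4

We use the following bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). For a fixed set $U$ with $|U|\le2s$ and a fixed set of $\nu$ observations, with probability at least $1-2e^{-y}$,
$$\Big\|\sum_iX_{i,U}X_{i,U}^{\rm T}-\nu\Sigma_{UU}\Big\|\le C\big(\sqrt{\nu(s+y)}+s+y\big). \tag{10}$$

**Proof of Theorem 5.** Privacy follows from Theorem 2.

*Regularity.* Let $\sigma,\sigma'$ differ in $k$ coordinates. Suppose members of $\mathcal B_\sigma$ and $\mathcal B_{\sigma'}$, with vectors $\mu$ and $\mu'$, differ only on a set $R$ of at most $3t_k$ machines. They share the estimator $\hat\theta^{U,R}$, so (6) gives $v^{\rm T}(\mu-\mu')<ak$. But $v_l(\mu_l-\mu'_l)\ge a$ on each of the $k$ coordinates, a contradiction.

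The $t_k$ are nondecreasing. So for $\mathbb X\in\mathcal B_\sigma$ and $t<3t_k$, every pattern in $F_t(\mathbb X)$ differs from $\sigma$ in fewer than $k$ coordinates. By (3), $\mathbb X$ is regular. It remains to prove (6) for $\sigma=\operatorname{sgn}(\theta)$ and $\mu=\theta$, with probability at least $1-p^{-\gamma}/2$.

*The design.* For $k\le\min\{2s,p\}$, put
$$w_k=t_k\log(em/t_k),\qquad y_k=3w_k+(\gamma+4)\ell(k),\qquad D_k=nt_k+s+y_k.$$
There are at most $e^{2\ell(k)}$ choices of $\sigma'$ and at most $e^{3w_k}$ choices of $R$. We have $t_k/m\le A/C$ and $\ell(k)\le2\ell(s)\le2N/C$. So $D_k/N$ is as small as we wish when $C$ is large.

Let $\Gamma_R$ and $\Gamma_{R^c}$ be the Gram matrices on $U$ of the machines inside and outside $R$, and let $\Gamma$ be their sum. By (10), outside an event of probability at most $4e^{-y_k}$,
$$\|\Gamma_R\|\lesssim D_k,\qquad\Gamma\succeq\Gamma_{R^c}\succeq(\rho N/4)I.$$

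*The noise.* Condition on a design for which these bounds hold for all $k$, $\sigma'$ and $R$. Since $U\supseteq\operatorname{supp}(\theta)$, both $v^{\rm T}(\hat\theta^{U,\emptyset}-\theta)$ and $v^{\rm T}(\hat\theta^{U,R}-\hat\theta^{U,\emptyset})$ are linear forms in the independent noise variables. Their coefficient vectors have squared norms
$$v^{\rm T}\Gamma^{-1}v\lesssim\frac kN,\qquad v^{\rm T}(\Gamma_{R^c}^{-1}-\Gamma^{-1})v=v^{\rm T}\Gamma_{R^c}^{-1}\Gamma_R\Gamma^{-1}v\lesssim\frac{kD_k}{N^2}.$$
Apply the sub-Gaussian tail bound to the first form, which does not depend on $R$, with failure probability $2e^{-(\gamma+4)\ell(k)}$. Apply it to the second with failure probability $2e^{-y_k}$. By (3), the total failure probability for design and noise is at most $8p^{-\gamma}/25$. Outside that event,
$$\frac{|v^{\rm T}(\hat\theta^{U,R}-\theta)|}k\lesssim\sqrt{\frac{\ell(k)}{kN}}+\frac{\sqrt{D_ky_k}}{N\sqrt k}.$$

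Since $t_k\ge1/\epsilon$, we have $w_k\le t_k\Lambda$. Together with $w_k\le D_k\le N$, this gives
$$D_ky_k\lesssim N\ell(k)+(nt_k+s+w_k)w_k\le N\ell(k)+t_k^2\Lambda(n+s+\Lambda).$$
Also $t_k/\sqrt k\le AG/\epsilon$ for every $k$, because $t_k=t_s$ for $k\ge s$. The condition on $a$ now gives (6), and Theorem 2 completes the upper bound.

*Lower bound.* Take standard Gaussian design and noise, with $\theta=a\sigma$. Then $\mathrm{KL}(P_\sigma\|P_0)=a^2k/2$ for $\sigma\in\mathcal V_k$. The first two paragraphs of the proof of Theorem 4 apply with $\varsigma=1$. ∎
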